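# On the Continuity of Near-Optimal Planners for zs-POSGs

Claude

*Autonomous unpublished manuscript*

### Abstract

*The optimal value of a zero-sum partially observable stochastic game (zs-POSG) with finite horizon $H$ is Lipschitz-continuous in the occupancy state, with a 1-norm constant at most linear in $H$. We determine how far this property extends from values to planners, i.e., maps from occupancy states to decision rules. A planner's output is measured through the next occupancy state. We give one 10-state game in which, without discounting and for any fixed $\epsilon>0$, every planner that is $\epsilon$-optimal in all reachable local games has a 1-norm Lipschitz constant of $2^{\Omega(H/\log H)}$, while $2^{O(H)}$ is attainable. More generally, for the distance $\|o^{1/p}-o'^{1/p}\|_p$ with $1\le p<\infty$, the best Hölder exponent that can be guaranteed with a polynomial constant is exactly $\min(p/2,2/p)$. Within this family, only the Hellinger distance ($p=2$) thus allows polynomially Lipschitz planners. Entropy regularization attains all these exponents at once, with $\epsilon$-safe strategies.*

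### Keywords

POSG; occupancy state; Lipschitz continuity; Hellinger distance; sensitivity lower bound.

## 1 Introduction

Dynamic programming in a continuous state space relies on nearby states having similar solutions. For 2-player zero-sum partially observable stochastic games (zs-POSGs), Buffet et al. [1] obtained such a property by introducing a central planner whose state, the *occupancy state*, is a distribution over hidden states and joint histories. They proved a Bellman equation in that space. They also showed that the dynamics and the optimal value function $V^*$ are Lipschitz-continuous (LC) in 1-norm, with constants that do not depend on the number of histories.

A planner has to return decisions, though, and not only values. Can it also choose its decision rules in an LC manner? Exactly optimal rules may jump, so an error $\epsilon$ must be allowed. There are then good reasons to expect a positive answer:

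- (i) a rule that is optimal at one occupancy state remains near-optimal at nearby ones;
- (ii) near-optimal rules can be averaged [3]; and
- (iii) regularization yields a continuous planner [8].

This paper shows that the best constant is nevertheless almost exponential in the horizon, already in one small game. What holds in 1-norm with a polynomial constant is Hölder continuity with exponent $1/2$, and no larger exponent. The obstacle comes from the norm: in Hellinger distance, the value, the dynamics and a safe planner are all LC with polynomial constants.

After related work (Section 2) and background (Section 3), Section 4 defines planners and a family of distances $d_p$ containing the 1-norm ($p=1$) and the Hellinger distance ($p=2$). Section 5 proves the main result, a lower bound for every $p\ne2$, using a game that forces the planner to approximate a Hadamard transform. Section 6 proves the upper bound with matching exponents.

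## 2 Related Work

**Continuity of Values.** Wiggers et al. [2] established concavity and convexity properties of $V^*$. Delage et al. [3, 4] combined them with the LC property of [1] to compute safe strategies, and Escudie et al. [5] built a point-based solver on a uniform continuity property. Values have also been studied as functions of the information structure [6, 7]. These results control payoffs, not the variation of the selected decisions.

**Continuity of Decisions.** The closest work is that of Sokota et al. [8]. Building on the uniqueness of regularized equilibria [9], they show that such equilibria can be computed step by step from public beliefs without losing safety (their Theorem 5.3). They also show that the decision rules depend continuously on the belief (their Theorem 5.8), but that theorem gives no modulus.

The planner of Section 6 and its safety argument are theirs, adapted to simultaneous moves. What we add is a modulus independent of the number of histories, and a proof that no near-optimal planner, regularized or not, has a better exponent with a polynomial constant.

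Su and Xu [10] study the stability of Bayesian equilibria with respect to the prior, under regularity assumptions on marginal utilities. Our upper bound starts from the usual addition of two optimality conditions [11]. The Hellinger distance is also the standard setting for the stability of Bayesian posteriors [12].

**Sensitivity Lower Bounds.** Chains of overlapping private information let a distant event influence a player's decision [13], including in zero-sum games [7]. Our construction makes such chains branch, so that the influence is amplified.

Fleming and Yoshida [14] proved polynomial sensitivity lower bounds for approximating NP-hard problems. Our hard instances are linear programs, but our accuracy is inverse-polylogarithmic in the instance size rather than constant, so the results are not comparable.

Two of our ingredients are classical in Banach space theory [15]: the Mazur maps between $\ell_p$ spheres, and the idea of averaging a Lipschitz map to compare it with a linear one.

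## 3 Background

We follow the notation of [1]. A zs-POSG is a tuple $\langle \mathcal S,\mathcal A^1,\mathcal A^2,\mathcal Z^1,\mathcal Z^2,P,r,H,\gamma,b_0\rangle$, where

- $\mathcal S$, $\mathcal A^i$ and $\mathcal Z^i$ are finite sets of states, and of actions and observations of (player) $i$;
- $P(s',z^1,z^2\mid s,a^1,a^2)$ gives the dynamics, and $b_0$ the law of the initial state;
- $r(s,a^1,a^2)$ is the reward, which 1 maximizes and 2 minimizes; and
- $H$ is a **finite** horizon and $\gamma\in(0,1]$ a discount factor.

We write $R=r_{\max}-r_{\min}>0$, $A=\max(2,|\mathcal A^1|,|\mathcal A^2|)$, and
$$h_\tau=\sum_{t=0}^{H-\tau-1}\gamma^t,\qquad h=h_0,\qquad \lambda_\tau=h_\tau R/2 .$$
We also use the following objects.

- **[$\theta^i_\tau$]** A *history* lists the first $\tau$ actions and observations of $i$.
- **[$\beta^i_\tau$]** A *decision rule* maps these histories to distributions over $\mathcal A^i$. A *strategy* is a sequence of decision rules. Boldface denotes a *profile*, with one component per player.
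- **[$o$]** An *occupancy state* at depth $\tau$ is a distribution over triples $(s,\theta^1_\tau,\theta^2_\tau)$. These distributions form a simplex $O_\tau$ with $n_\tau$ vertices. An occupancy state is *reachable* if some strategy profile induces it from $b_0$.
- **[$T(o,\boldsymbol\beta_\tau)$, $r(o,\boldsymbol\beta_\tau)$]** These are the next occupancy state and the expected reward when $\boldsymbol\beta_\tau$ is applied in $o$.
- **[$V^*_\tau(o)$]** This is the minimax value of the *subgame* that starts from $o$ and pays $\mathbb E\sum_{t=\tau}^{H-1}\gamma^{t-\tau}r_t$. We set $V^*_H=0$.

The *local game* at $o$ has payoff $Q^*_\tau(o,\boldsymbol\beta_\tau)=r(o,\boldsymbol\beta_\tau)+\gamma V^*_{\tau+1}(T(o,\boldsymbol\beta_\tau))$.

**Theorem 1** ([1, 3, 4])**.** *The function $Q^*_\tau(o,\cdot,\cdot)$ is concave in $\beta^1_\tau$ and convex in $\beta^2_\tau$, and its maximin and minimax values both equal $V^*_\tau(o)$. In 1-norm, $T(\cdot,\boldsymbol\beta_\tau)$ is $1$-LC and $V^*_\tau$ is $\lambda_\tau$-LC.*

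Since $\lambda_\tau=R/2+\gamma\lambda_{\tau+1}$, the function $Q^*_\tau(\cdot,\boldsymbol\beta_\tau)$ is $\lambda_\tau$-LC as well.

## 4 Planners in Occupancy Space

### 4.1 Two Requirements

A *planner* $\varphi$ assigns a decision rule profile $\varphi_\tau(o)$ to each $o\in O_\tau$. Its *closed-loop map* is
$$F_\tau(o)=T(o,\varphi_\tau(o)).$$
The planner is *locally $\epsilon$-optimal for 1* at $o$ if
$$\min_{\beta^2_\tau}Q^*_\tau(o,\varphi^1_\tau(o),\beta^2_\tau)\ge V^*_\tau(o)-\epsilon .$$
It is *locally $\epsilon$-optimal* at $o$ if the symmetric condition also holds for 2.

Local optimality does not protect a player against an opponent who deviated earlier [4, 8], hence a stronger requirement. *Unrolling* $\varphi$ from $o_\tau$ means setting $\boldsymbol\beta_t=\varphi_t(o_t)$ and $o_{t+1}=F_t(o_t)$ for $t\ge\tau$. The planner is *$\epsilon$-safe* if, from every $o_\tau$, each of the two resulting strategies guarantees $V^*_\tau(o_\tau)$ up to $\epsilon$ against every opposing strategy.

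An $\epsilon$-safe planner is locally $\epsilon$-optimal everywhere, because no continuation strategy guarantees a better payoff than $V^*_{\tau+1}$. Our lower bound assumes only the weaker requirement, and the matching upper bound achieves the stronger one.

### 4.2 Which Distance?

We measure the continuity of $\varphi$ through $F_\tau$. As $F_\tau(o)$ records the joint law of histories and actions, this weighs each decision by the probability of having to make it. For $1\le p<\infty$, let
$$d_p(o,o')=\Big(\sum_w\big|o(w)^{1/p}-o'(w)^{1/p}\big|^p\Big)^{1/p},\qquad \kappa_p=\min\Big(\frac p2,\frac2p\Big).$$
For $\kappa\in(0,1]$, we call $\varphi_\tau$ *$(K,\kappa)$-Hölder for $d_p$* on a set if, for all $o,o'$ in that set,
$$d_p(F_\tau(o),F_\tau(o'))\le K\,d_p(o,o')^\kappa .$$
When $\kappa=1$, we call it *$K$-LC*.

**Lemma 1** (Proof in App. A.1)**.** *(i) Applying the same Markov kernel to two distributions does not increase $d_p$. (ii) If $p\le q$, then $d_q^q\le d_p^p$ and $d_p\le\frac{2q}{p}d_q$.*

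For every $p$, the map $T(\cdot,\boldsymbol\beta_\tau)$ is therefore $1$-LC and $V^*_\tau$ is $2p\lambda_\tau$-LC. Values and dynamics give no reason to prefer one of these distances, but planners will.

## 5 Planners when $p\ne2$

### 5.1 The Game

In the game $\mathcal G$ below, chance deals two almost identical words to the players, one letter at a time. The players then bet on a sign.

Let $\Sigma=\{1,2,3,4\}$. The action sets are $\mathcal A^1=\{-1,0,+1\}$ and $\mathcal A^2=\{-1,+1\}$. Player 2 observes a letter of $\Sigma$, and player 1 observes a letter and a binary *flag*. To *deal with flag $f$* is to show one uniformly drawn letter to both players, and $f$ to player 1.

The ten states are $\mathsf{pre}$ (the initial state), $\mathsf{post}_\sigma$, $\mathsf{open}_\sigma$ and $\mathsf{set}_\sigma$ for $\sigma=\pm1$, and $\mathsf{end}_k$ for $k\in\{-1,0,1\}$.

- **In $\mathsf{pre}$, if $a^2=+1$:** deal with flag 1 and stay.
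- **In $\mathsf{pre}$, if $a^2=-1$:** with probability $1/3$, deal with flag 1. Otherwise, give the players independent uniform letters, with flag 0. In both cases, move to $\mathsf{post}_{+1}$ if their letters are equal, and to $\mathsf{post}_{-1}$ if not.
- **In $\mathsf{post}_\sigma$, if $a^2=+1$:** deal with flag 0 and stay.
- **In $\mathsf{post}_\sigma$, if $a^2=-1$:** move to $\mathsf{open}_\sigma$ if $a^1=0$, and to $\mathsf{set}_{\sigma a^1}$ if not.
- **In $\mathsf{open}_\sigma$:** the reward is $k=\sigma a^1a^2$. Move to $\mathsf{end}_k$.
- **In $\mathsf{set}_\sigma$:** the reward is $k=\sigma a^2$. Move to $\mathsf{end}_k$.
- **In $\mathsf{end}_k$:** the reward is $k$. Stay.

All other rewards are 0. When no letter is drawn, both players receive a fixed observation. Here $R=2$, so that $\lambda_\tau=h_\tau$.

### 5.2 A Family of Local Games

Fix $\ell\ge2$ such that $\tau=\ell+1<H$, and let $N=4^\ell$. For vectors indexed by $\Sigma^\ell$, we write $\|f\|_p$ for the usual norm and use the averages
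$$\langle f,g\rangle=\frac1N\sum_uf(u)g(u),\qquad \langle|f|\rangle=\frac1N\sum_u|f(u)| .$$

For $x\in[-\frac12,\frac12]^N$, let $o^x\in O_\tau$ be the occupancy state reached by the following play during steps $0,\dots,\ell$.

- Player 2 draws $j$ uniformly in $\{1,\dots,\ell\}$. She plays $-1$ at steps $j-1$ and $\ell$, and $+1$ at the other steps. Her history is described by $(j,v)$, where $v\in\Sigma^\ell$ is the word she received.
- Player 1 plays $0$ at steps $0,\dots,\ell-1$. He has then seen a word $u$ and flags $1^i0^{\ell-i}$, a situation we denote $(i,u)$. At step $\ell$, he plays $0$ if $i\ge1$. If $i=0$, he plays $\pm1$ with probabilities $(1\pm x(u))/2$.

Consider decision rules at depth $\tau$. For $i\ge1$, let $y_i(u)$ be the mean action of 1 at $(i,u)$, and set $y_0=x$. Let $z_j(v)$ be the mean action of 2 at $(j,v)$. The players can choose $y_1,\dots,y_\ell$ and $z_1,\dots,z_\ell$ freely in $[-1,1]^N$.

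Let $G$ be the $4\times4$ matrix with $-\frac12$ on the diagonal and $+\frac12$ elsewhere, which is orthogonal. Let $G_j$ apply $G$ to the $j$-th letter. Then
$$W=G_\ell\cdots G_1=G^{\otimes\ell}$$
is a normalized Hadamard matrix: it is orthogonal, and all its entries are $\pm N^{-1/2}$.

**Lemma 2.** *Let $\mathrm{Res}(y)=\sum_{j=1}^\ell\langle|y_j-G_jy_{j-1}|\rangle$. Then*
$$\min_{\beta^2_\tau}Q^*_\tau(o^x,\beta^1_\tau,\beta^2_\tau)=-\frac{\lambda_\tau}{3\ell}\,\mathrm{Res}(y).$$

*Proof.* Each history $(j,v)$ of 2 has probability $1/(\ell N)$. Condition on it, and let $\sigma$ be the sign recorded on leaving $\mathsf{pre}$.

With probability $1/3$, player 1 is at $(j,v)$, and $\sigma=+1$. With probability $1/6$ each, he is at $(j-1,u)$ for one of the four words $u$ that agree with $v$ outside position $j$, and then $\sigma=-2G(v_j,u_j)$.

The action of 1 that enters the reward is the one at step $\ell$ if $i=0$, and the one at step $\tau$ otherwise. Its mean is $y_i(u)$ in both cases. The conditional mean of $k$ is therefore
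$$\tfrac13\,z_j(v)\,(y_j-G_jy_{j-1})(v).$$
The return from $\tau$ on is $\lambda_\tau k$. It remains to average over $(j,v)$ and minimize over each $z_j(v)\in[-1,1]$. ∎

Player 1 thus has to solve the equations $y_j=G_jy_{j-1}$, whose solution satisfies $y_\ell=Wx$. However, this solution may leave $[-1,1]^N$, and a near-optimal planner may place its errors wherever they reduce its sensitivity most. A random input deals with both issues.

Let $M=2\sqrt{\ln(8\ell)}$, and let $c$ clip each coordinate to $[-M,M]$. For $g\in\mathbb R^N$, define
$$x(g)=\frac{c(g)}{2M},\qquad Y(g)=\text{the vector }y_\ell\text{ prescribed by }\varphi^1_\tau(o^{x(g)}).$$

**Lemma 3** (Proof in App. A.2)**.** *Assume that $96\,\ell\ln(8\ell)\,\epsilon\le\lambda_\tau$, that $\varphi$ is locally $\epsilon$-optimal for 1 at every $o^x$, and that $Y$ is measurable. For a standard Gaussian vector $g$,*
$$\mathbb E\langle Y(g),Wg\rangle\ge\frac1{5M}.$$

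The next lemma relates distances between occupancy states to distances between vectors.

**Lemma 4** (Proof in App. A.2)**.** *Let $m=1/(3\ell N)$, and let $y_\ell$ and $y'_\ell$ be prescribed by $\varphi$ at $o^x$ and $o^{x'}$. Then*
$$d_p(o^x,o^{x'})\le\frac{2m^{1/p}}{p}\|x-x'\|_p,\qquad d_p(F_\tau(o^x),F_\tau(o^{x'}))\ge\frac{m^{1/p}}{2p}\|y_\ell-y'_\ell\|_p .$$

### 5.3 The Lower Bound

The matrix $W$ spreads one coordinate over all coordinates, which expands $p$-norms for $p<2$. It also gathers a spread vector into one coordinate, which expands them for $p>2$. Any map correlated with $W$ inherits both effects.

**Lemma 5.** *Let $Y:\mathbb R^N\to[-1,1]^N$ satisfy $\|Y(g)-Y(g')\|_p\le K'\|g-g'\|_p^\kappa$ for all $g,g'$, with $\kappa\in(0,1]$. For a standard Gaussian vector $g$,*
$$\mathbb E\langle Y(g),Wg\rangle\le K'\min\big(N^{1/2-1/p},\,N^{\kappa(1/p-1/2)}\big).$$

*Proof.* Write $g=\sum_ig_if_i$ in an orthonormal basis $(f_i)$. Each $g_i$ is centered and independent of $g-g_if_i$, so that
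$$\mathbb E\langle Y(g),Wg\rangle=\frac1N\sum_i\mathbb E\Big[g_i\,(Wf_i)^{\top}\big(Y(g)-Y(g-g_if_i)\big)\Big].$$
Let $p^*$ be the exponent conjugate to $p$. By Hölder's inequality and $\mathbb E|g_i|^{1+\kappa}\le1$, this is at most
$$\frac{K'}N\sum_i\|Wf_i\|_{p^*}\,\|f_i\|_p^\kappa .$$
For the standard basis $f_i=e_i$, each term of the sum equals $N^{1/2-1/p}$. For $f_i=W^\top e_i$, each term equals $N^{\kappa(1/p-1/2)}$. ∎

**Theorem 2.** *Consider $\mathcal G$ with any $\gamma\in(0,1]$. Let $\ell\ge2$ and $\tau=\ell+1<H$, and assume $96\,\ell\ln(8\ell)\,\epsilon\le\lambda_\tau$. Suppose that, on the reachable occupancy states of depth $\tau$, a planner is locally $\epsilon$-optimal for 1 and $(K,\kappa)$-Hölder for $d_p$. Then*
$$K\ \ge\ \frac{4^{\,\ell(\kappa-\kappa_p)/\min(p,2)}}{10\,(6p\ell^2)^{1-\kappa}} .$$
*In particular, its Lipschitz constant is at least $\frac1{10}4^{\ell|1/p-1/2|}$, which is $2^\ell/10$ in 1-norm.*

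*Proof.* We have $\|x(g)-x(g')\|_p\le\|g-g'\|_p/(2M)$. By Lemma 4, $Y$ then satisfies the hypothesis of Lemma 5 with
$$K'=2pK\,(pM)^{-\kappa}\,(3\ell N)^{(1-\kappa)/p}.$$
In particular $Y$ is continuous, so Lemma 3 applies too. Together, the two lemmas give
$$K\ge\frac{\max\big(N^{1/p-1/2},\,N^{\kappa(1/2-1/p)}\big)}{10\,(pM)^{1-\kappa}(3\ell N)^{(1-\kappa)/p}}
\ge\frac{\max\big(N^{\kappa/p-1/2},\,N^{\kappa/2-1/p}\big)}{10\,(3\ell pM)^{1-\kappa}} .$$
Use the first term of the maximum if $p\le2$ and the second one otherwise, and note that $M\le2\ell$. ∎

### 5.4 How Tight Is the 1-Norm Constant?

Exponential constants are attainable, in two different senses.

**Lemma 6** (Proof in App. A.3)**.** *In any zs-POSG and for $0<\epsilon\le\lambda_\tau$, some map $\varphi_\tau$ is locally $\epsilon$-optimal on all of $O_\tau$ and $K$-LC in 1-norm, with*

1. *$K=1+16\,n_\tau\lambda_\tau/\epsilon$ at any depth $\tau$; or*
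2. *$K=4A^{4\lambda_\tau/\epsilon}$ if $\tau=H-1$.*

**Corollary 1.** *In $\mathcal G$, consider planners that are locally $\epsilon$-optimal at all reachable occupancy states, and measure their constants on these states.*

1. *Let $\gamma=1$ and fix $\epsilon>0$. As $H$ grows, the best 1-norm Lipschitz constant valid at all depths lies between $2^{\Omega(H/\log H)}$ and $2^{O(H)}$. A lower bound $2^{\Omega(H/\log H)}$ also holds for the Hölder constant for $d_p$, for any fixed $p$ and $\kappa\in(\kappa_p,1]$.*
2. *As $\epsilon\to0$, the supremum over $H$ of the best 1-norm Lipschitz constant at depth $H-1$ lies between $2^{\Omega(1/(\epsilon\log(1/\epsilon)))}$ and $2^{O(1/\epsilon)}$.*

*Proof.* For the first point, apply Theorem 2 with $\ell=\lfloor H/(200\,\epsilon\ln H)\rfloor$. Its hypothesis holds for large $H$, since then $8\ell\le H$ and $\lambda_\tau\ge H/2$.

For the second point, take the largest $\ell$ with $96\,\ell\ln(8\ell)\le1/\epsilon$, and $H=\ell+2$, so that $\lambda_\tau=1$.

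The upper bounds follow from Lemma 6, applied with accuracy $\min(\epsilon,1)$, and from $n_\tau=2^{O(H)}$. ∎

At depth $H-1$, the local game is bilinear. The second point thus shows that the difficulty does not come from the non-bilinear ("abnormal-form") local games of [1].

## 6 Planners when $p=2$

We now consider an arbitrary zs-POSG, and assume $0<\epsilon\le hR$. This loses nothing, as every strategy is $hR$-optimal.

### 6.1 The Regularized Planner

Let $\alpha=\epsilon/(2h\ln A)$, and let $\mathrm{Ent}$ denote Shannon entropy. For strategies $\mu$ of 1 and $\nu$ of 2 from depth $\tau$ on, and for a starting triple $w=(s,\theta^1_\tau,\theta^2_\tau)$, let
$$J(\mu,\nu)(w)=\mathbb E^{\mu,\nu}_w\sum_{t=\tau}^{H-1}\gamma^{t-\tau}\Big[r_t+\alpha\,\mathrm{Ent}(\mu_t(\theta^1_t))-\alpha\,\mathrm{Ent}(\nu_t(\theta^2_t))\Big].$$
The *regularized subgame* at $o$ has payoff $o\cdot J(\mu,\nu)=\sum_wo(w)J(\mu,\nu)(w)$. We compare two profiles through
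$$D_w(\boldsymbol\beta'\|\boldsymbol\beta)=\mathbb E_w^{\boldsymbol\beta'}\sum_{t=\tau}^{H-1}\gamma^{t-\tau}\sum_{i=1,2}\mathrm{KL}\big(\beta'^i_t(\theta^i_t)\,\|\,\beta^i_t(\theta^i_t)\big),\qquad D_o=\sum_wo(w)D_w .$$

A history is *possible* from $o$ if it has positive probability under uniform play from $o$. Decisions at other histories affect no payoff. We call a profile *normalized* if it is uniform at all of them.

**Lemma 7** (Proof in App. A.4)**.** *The regularized subgame at $o$ has a normalized saddle point. Any such saddle point $(\mu,\nu)$ gives positive probability to every action at every history, and satisfies, for all $\mu'$ and $\nu'$,*
$$o\cdot J(\mu,\nu)-o\cdot J(\mu',\nu)=\alpha D_o(\mu',\nu\|\mu,\nu),$$
$$o\cdot J(\mu,\nu')-o\cdot J(\mu,\nu)=\alpha D_o(\mu,\nu'\|\mu,\nu).$$

The *regularized planner* maps $o$ to the first decision rule profile of such a saddle point, which will turn out to be unique.

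### 6.2 Lipschitz Continuity

The divergence that measures the loss from a deviation also controls its effect on the payoff from each single starting triple. This is what makes the Hellinger distance appear.

**Lemma 8** (Proof in App. A.4)**.** *Let $\boldsymbol\beta$ and $\boldsymbol\beta'$ give positive probability to all actions, and differ in one player's strategy only. With $C=hR+4\epsilon$, for every $w$,*
$$|J(\boldsymbol\beta)(w)-J(\boldsymbol\beta')(w)|\le C\sqrt{D_w(\boldsymbol\beta'\|\boldsymbol\beta)} .$$

**Theorem 3.** *In any finite-horizon zs-POSG, let $0<\epsilon\le hR$ and $\Lambda=30\,h^2R\ln(A)/\epsilon$. The regularized planner is $\epsilon$-safe. On every $O_\tau$, it is $\Lambda$-LC for $d_2$, and $(4\Lambda,\kappa_p)$-Hölder for $d_p$ for each $p\in[1,\infty)$.*

*Proof.* Let $(\mu,\nu)$ and $(\mu',\nu')$ be normalized saddle points at $o$ and $o'$. Define $\Delta=J(\mu,\nu')-J(\mu',\nu)$ and
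$$D=D_o(\mu',\nu\|\mu,\nu)+D_o(\mu,\nu'\|\mu,\nu),$$
$$D'=D_{o'}(\mu,\nu'\|\mu',\nu')+D_{o'}(\mu',\nu\|\mu',\nu').$$
Lemma 7 gives $o\cdot\Delta=\alpha D$ and $o'\cdot\Delta=-\alpha D'$.

Adding and subtracting $J(\mu,\nu)$ in $\Delta$, Lemma 8 gives $\sum_wo(w)\Delta(w)^2\le2C^2D$. Doing the same with $J(\mu',\nu')$ gives $\sum_wo'(w)\Delta(w)^2\le2C^2D'$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\alpha(D+D')&=\sum_w\big(\sqrt{o(w)}-\sqrt{o'(w)}\big)\big(\sqrt{o(w)}+\sqrt{o'(w)}\big)\Delta(w)\\&\le d_2(o,o')\,C\big(\sqrt{2D}+\sqrt{2D'}\big)\ \le\ 2C\,d_2(o,o')\sqrt{D+D'} .\end{aligned}$$
Hence
$$\sqrt{D+D'}\le\frac{2C}\alpha\,d_2(o,o').\tag{1}$$

*Continuity.* Go from $F_\tau(o)=T(o,\mu_\tau,\nu_\tau)$ to $F_\tau(o')=T(o',\mu'_\tau,\nu'_\tau)$ by changing $\mu_\tau$, then $o$, then $\nu_\tau$. By Lemma 1(i) and the inequality $d_2^2\le\mathrm{KL}$, these three moves have lengths at most $\sqrt D$, $d_2(o,o')$ and $\sqrt{D'}$.

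With (1), the Lipschitz constant for $d_2$ is at most $1+2\sqrt2\,C/\alpha$. This is at most $\Lambda$, because $C\le5hR$ and $h^2R\ln(A)/\epsilon\ge\ln2$.

The other distances follow from Lemma 1(ii). For $p\le2$,
$$d_p(F_\tau(o),F_\tau(o'))\le4\Lambda\,d_2(o,o')\le4\Lambda\,d_p(o,o')^{p/2}.$$
For $p\ge2$,
$$d_p(F_\tau(o),F_\tau(o'))\le\big(\Lambda\,p\,d_p(o,o')\big)^{2/p}\le4\Lambda\,d_p(o,o')^{2/p}.$$

*Safety* (adapted from [8]). Taking $o'=o$ in (1) gives $D=0$, so the normalized saddle point is unique.

Considering only deviations after depth $\tau$ shows that the suffix of this saddle point is a saddle point at $F_\tau(o)$. The suffix is normalized: the first rules have full support, so the same later histories are possible from $o$ and from $F_\tau(o)$. By induction, unrolling the planner from $o$ returns $(\mu,\nu)$.

Finally, regularization changes every payoff by at most $\alpha h\ln A=\epsilon/2$, and thus changes the value by at most $\epsilon/2$. Both $\mu$ and $\nu$ therefore guarantee $V^*_\tau(o)$ up to $\epsilon$. ∎

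Theorem 3 and Corollary 1 together give the exact exponent.

**Corollary 2.** *Fix $p\in[1,\infty)$ and $\kappa\in(0,1]$. Planners that are $\epsilon$-safe and $(K,\kappa)$-Hölder for $d_p$, with $K$ polynomial in $H$, $R/\epsilon$ and the numbers of states, actions and observations, exist for all finite-horizon zs-POSGs and all $\epsilon>0$ if and only if $\kappa\le\min(p/2,2/p)$. The same holds with "locally $\epsilon$-optimal" in place of "$\epsilon$-safe".*

*Proof.* Exponents up to $\kappa_p$ follow from Theorem 3, since $d_p\le2$. Corollary 1 excludes the larger ones. ∎

## 7 Discussion

The 1-norm Lipschitz continuity established in [1] does not extend from values to decisions with any polynomial constant. The best exponent in 1-norm is $1/2$, and requiring safety on top of local optimality does not lower it.

This matters when a planner is represented by a function approximator. A model whose closed-loop map has a polynomial 1-norm Lipschitz constant cannot be near-optimal at all reachable states of $\mathcal G$ for long horizons. Theorem 3 shows that this particular obstacle disappears when inputs and outputs are square roots of probabilities, compared in Euclidean norm.

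The lower bound concerns continuity, not running time. It applies to planners that depend on the occupancy state alone and are near-optimal at every reachable state of some depth, whether or not equilibrium play reaches it. It does not constrain a solver that outputs a single strategy profile from $b_0$.

Two quantitative questions remain open. One is the logarithmic gap in the exponents of Corollary 1, which comes from the clipping level $M$. The other is the best polynomial $\Lambda$ in Theorem 3.

## A Appendix

The proofs deferred from the main text follow, in order of appearance.

### A.1 Distances

**Proof of Lemma 1.** (i) Adjoining a variable drawn from a common kernel leaves $d_p^p$ unchanged. Summing out a variable does not increase it, because $\big|\|f\|_p-\|f'\|_p\big|\le\|f-f'\|_p$. Applying a kernel is the composition of these two operations.

(ii) For $s,t\ge0$, we have $|s^{p/q}-t^{p/q}|\le|s-t|^{p/q}$. Take $s=o(w)^{1/p}$ and $t=o'(w)^{1/p}$, raise to the power $q$, and sum over $w$. This gives $d_q^q\le d_p^p$.

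For $a,b\ge0$, the mean value theorem gives
$$|a^{1/p}-b^{1/p}|\le\tfrac qp\max(a,b)^{1/p-1/q}\,|a^{1/q}-b^{1/q}| .$$
By Hölder's inequality and $\sum_w\max(o(w),o'(w))\le2$, we get $d_p\le\frac qp2^{1/p-1/q}d_q\le\frac{2q}pd_q$. ∎

### A.2 The Family of Local Games

The first proof tests the planner's residuals against the exact, unclipped solution. Orthogonality prevents them from being amplified from one level to the next.

**Proof of Lemma 3.** Let $w_0=g$, $w_j=G_jw_{j-1}$ and $\delta_j=\langle|w_j-c(w_j)|\rangle$. Each $w_j$ is a standard Gaussian vector. For a standard normal variable $Z$,
$$\mathbb E\delta_j\le\mathbb E\big[|Z|\mathbf 1_{|Z|>M}\big]\le e^{-M^2/2}=\frac1{64\ell^2}.$$

Fix $g$. The vectors $\bar y_j=c(w_j)/(2M)$ define a feasible rule at $o^{x(g)}$, with $\bar y_0=x(g)$. The absolute row and column sums of $G_j$ equal 2, so that
$$\langle|\bar y_j-G_j\bar y_{j-1}|\rangle\le\frac{\delta_j+2\delta_{j-1}}{2M}.$$
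By Theorem 1, Lemma 2 and local optimality, the planner's vectors $y$ satisfy
$$\mathrm{Res}(y)\le\frac1{2M}\sum_{j=1}^\ell(\delta_j+2\delta_{j-1})+\frac{3\ell\epsilon}{\lambda_\tau}.\tag{2}$$

Let $\rho_j=y_j-G_jy_{j-1}$, whose entries lie in $[-3,3]$. As $G_j$ is orthogonal,
$$\langle\rho_j,w_j\rangle=\langle y_j,w_j\rangle-\langle y_{j-1},w_{j-1}\rangle .$$
Splitting $w_j$ into $c(w_j)$ and the remainder gives $|\langle\rho_j,w_j\rangle|\le M\langle|\rho_j|\rangle+3\delta_j$. Summing over $j$,
$$\langle Y(g),Wg\rangle\ge\langle x(g),g\rangle-M\,\mathrm{Res}(y)-3\sum_{j=1}^\ell\delta_j .$$

Insert (2) and take expectations. Integration by parts gives $\mathbb E[Zc(Z)]=\Pr(|Z|\le M)\ge0.9$, so that
$$\mathbb E\langle Y(g),Wg\rangle\ge\frac{0.45}M-\frac9{128\,\ell}-\frac{3\ell M\epsilon}{\lambda_\tau}.$$
The second term is at most $1/(8M)$, because $M\le16\ell/9$ for $\ell\ge2$. So is the third, because the hypothesis reads $24\ell M^2\epsilon\le\lambda_\tau$. The total is at least $1/(5M)$. ∎

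**Proof of Lemma 4.** The only entries of $o^x$ that depend on $x$ are those where 1 was at some $(0,u)$. This situation has probability $2m$, and the action $a=\pm1$ contributes a factor $(1+ax(u))/2\in[\frac14,\frac34]$. On this interval, the derivative of $t\mapsto t^{1/p}$ is at most $4^{1-1/p}/p$. Therefore
$$d_p(o^x,o^{x'})^p\le\sum_u2m\cdot2\cdot\frac{4^{p-1}}{p^p}\Big|\frac{x(u)-x'(u)}2\Big|^p=m\Big(\frac2p\Big)^p\|x-x'\|_p^p .$$

For the second inequality, use Lemma 1(i) to keep only the history of 1 and his action at depth $\tau$. Each history $(\ell,u)$ has probability $m$ under both occupancy states. At this history, the probability of one of the actions $\pm1$ changes by at least $|y_\ell(u)-y'_\ell(u)|/2$. Finally, $|s^{1/p}-t^{1/p}|\ge|s-t|/p$ on $[0,1]$. Summing over $u$ gives the claim. ∎

### A.3 Upper Bounds in 1-Norm

The first construction smooths the planner of Theorem 3, whose proof does not use Lemma 6. The second runs a no-regret algorithm for a bounded number of rounds.

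**Proof of Lemma 6, point 1.** Let $\psi$ be the regularized planner for accuracy $\epsilon/2$. By Theorem 3, $\psi_\tau$ is continuous on the relative interior of $O_\tau$. Let $\zeta=\epsilon/(8\lambda_\tau)$, draw $\xi$ uniformly in $O_\tau$, and define
$$\tilde o=(1-\zeta)o+\zeta\xi,\qquad\varphi_\tau(o)=\mathbb E\,\psi_\tau(\tilde o).$$
We have $\|\tilde o-o\|_1\le2\zeta$, and both $Q^*_\tau$ and $V^*_\tau$ are $\lambda_\tau$-LC. Each $\psi_\tau(\tilde o)$ is thus locally $\epsilon$-optimal at $o$. By concavity and convexity, so is their average.

For two states $o$ and $o'$, the laws of $\tilde o$ and $\tilde o'$ are uniform on two translates of $\zeta O_\tau$. Their intersection consists of the distributions that dominate $(1-\zeta)\max(o,o')$. Its relative volume is at least
$$\Big(1-\frac{\|o-o'\|_1}{2\zeta}\Big)_+^{n_\tau-1}\ge1-\frac{n_\tau\|o-o'\|_1}{2\zeta}.$$
Every prescribed action distribution therefore moves by at most $n_\tau\|o-o'\|_1/\zeta$ in 1-norm. It follows that $F_\tau$ is $(1+2n_\tau/\zeta)$-LC. ∎

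**Proof of Lemma 6, point 2.** Shift and rescale the rewards to $[-1,1]$, so that the accuracy becomes $\epsilon'=\epsilon/\lambda_\tau$. Let $\eta=\epsilon'/2$ and $I=\lceil8\ln(A)/\epsilon'^2\rceil$.

In rounds $i=0,\dots,I-1$, each player at each history $\theta$ picks $a$ with probability proportional to $\exp(\eta\sum_{k<i}q_k(\theta,a))$. Here $q_k(\theta,a)$ is this player's expected payoff under $o$, given $\theta$, against the opponent's rule of round $k$. It is set to 0 if $\theta$ has probability 0.

For payoffs in $[-1,1]$, exponential weights have average regret at most $\ln(A)/(\eta I)+\eta/2$ [16, Theorem 2.2], which is at most $\epsilon'/2$. Adding both players' bounds shows that the rules averaged over the rounds have duality gap at most $\epsilon'$. Let $\varphi_\tau(o)$ be these averaged rules.

Now compare the runs at $o$ and $o'$. Let $\delta=\|o-o'\|_1$ and $\underline o=\min(o,o')$, and write $\underline o(\theta)$ for the marginal of a private history. For each player, sum the 1-norm distances between the two round-$i$ action distributions, with weights $\underline o(\theta)$. Let $E_i$ be the larger of the two sums.

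The quantity $\underline o(\theta)q_k(\theta,a)$ differs from the corresponding $\underline o$-weighted sum of payoffs by at most $2(o-\underline o)(\theta)$, and likewise for $o'$. Both $o-\underline o$ and $o'-\underline o$ have mass $\delta/2$, so that
$$\sum_\theta\underline o(\theta)\,\|q_k(\theta,\cdot)-q'_k(\theta,\cdot)\|_\infty\le2\delta+E_k .$$
The softmax function is $1$-LC from the $\infty$-norm to the 1-norm. Hence $E_i\le\eta\sum_{k<i}(2\delta+E_k)$, and $E_i+2\delta\le2\delta(1+\eta)^i$ by induction. Finally,
$$\|F_\tau(o)-F_\tau(o')\|_1\le\delta+2\max_{i<I}E_i\le4\delta\,e^{\eta(I-1)}\le4A^{4/\epsilon'}\delta .\qquad∎$$

### A.4 The Regularized Planner

The first result is standard, and is proved here for completeness.

**Proof of Lemma 7.** Use the sequence form [17]. Let $X^i(\theta)$ be the product of $i$'s action probabilities along $\theta$ from depth $\tau$ on, and let $X^i(\theta,a)$ include one more action. The probability of $(s,\theta^1,\theta^2)$ is a nonnegative constant times $X^1(\theta^1)X^2(\theta^2)$.

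The function $X^i(\theta)\,\mathrm{Ent}(X^i(\theta,\cdot)/X^i(\theta))$, extended by 0, is continuous and concave. The regularized payoff is thus continuous and concave-convex on a product of polytopes, and has a saddle point by the minimax theorem. Normalizing it changes no payoff.

Fix $\nu$. The histories that 1 can reach against $\nu$ form a finite decision tree. By perfect recall, its transition probabilities and its conditional stage payoffs, including the entropy term of 2, do not depend on the strategy of 1.

Proceeding backward, let $q(\theta,a)$ be this stage payoff plus $\gamma$ times the expected next value of $v$, where $v=0$ at depth $H$ and
$$v(\theta)=\alpha\ln\sum_ae^{q(\theta,a)/\alpha},\qquad\mu^*(\theta,a)=e^{(q(\theta,a)-v(\theta))/\alpha}.$$
For any distribution $b$ over actions,
$$v(\theta)-\sum_ab(a)q(\theta,a)-\alpha\,\mathrm{Ent}(b)=\alpha\,\mathrm{KL}(b\,\|\,\mu^*(\theta)).$$
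Taking the discounted sum of these identities along the play of $(\mu',\nu)$ gives
$$\mathbb E_o\,v(\theta^1_\tau)-o\cdot J(\mu',\nu)=\alpha D_o(\mu',\nu\|\mu^*,\nu).$$
The best response $\mu$ makes the right-hand side vanish. Since $\mu^*$ has full support, induction on depth gives $\mu=\mu^*$ on the whole tree. This proves the first identity, and the second one is symmetric.

Finally, suppose that both strategies have full support before depth $t$. Every possible history at depth $t$ then belongs to the corresponding tree, so both strategies have full support at depth $t$ too. ∎

**Proof of Lemma 8.** We first show that two distributions on at most $A$ actions satisfy
$$|\mathrm{Ent}(b)-\mathrm{Ent}(b')|\le6\ln(A)\,d_2(b,b')\le6\ln(A)\sqrt{\mathrm{KL}(b'\|b)}.\tag{3}$$
Consider $u\mapsto-\sum_au_a^2\ln u_a^2$ on the nonnegative part of the Euclidean unit ball, which is convex. With $t_a=u_a^2$, its squared gradient norm is $4\sum_at_a(1+\ln t_a)^2$.

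In this sum, the indices with $t_a\ge A^{-2}$ contribute at most $4\ln^2A$. Each other index contributes at most $2/A$, because $\sqrt t\,(1+\ln t)^2\le2$ on $(0,1]$. As $2\le5\ln^2A$, the gradient norm is at most $6\ln A$, which proves (3).

Let $k_t$ be the expected KL term at depth $t$, so that $D_w(\boldsymbol\beta'\|\boldsymbol\beta)=\sum_t\gamma^{t-\tau}k_t$. By the chain rule, $K_t=k_\tau+\dots+k_t$ is the KL divergence between the laws of play under $\boldsymbol\beta'$ and $\boldsymbol\beta$, up to and including the actions at depth $t$.

Let $f_t$ and $f'_t$ be the regularized stage payoffs of the two profiles. The range of $f_t$ has length at most $R+2\alpha\ln A$. Pinsker's inequality, (3) and Jensen's inequality give
$$\begin{aligned}|\mathbb E^{\boldsymbol\beta}f_t-\mathbb E^{\boldsymbol\beta'}f'_t|&\le|\mathbb E^{\boldsymbol\beta}f_t-\mathbb E^{\boldsymbol\beta'}f_t|+\mathbb E^{\boldsymbol\beta'}|f_t-f'_t|\\&\le(R+2\alpha\ln A)\sqrt{K_t}+6\alpha\ln(A)\sqrt{k_t}\\&\le(R+8\alpha\ln A)\sqrt{K_t}.\end{aligned}$$

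Exchanging sums gives $\sum_t\gamma^{t-\tau}K_t\le hD_w$. By the Cauchy–Schwarz inequality, $\sum_t\gamma^{t-\tau}\sqrt{K_t}\le h\sqrt{D_w}$. The result follows from $h(R+8\alpha\ln A)=hR+4\epsilon=C$. ∎
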